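# A short proof of symmetry breaking in soft clustering, with three corrections

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parker, Dimitrov and Gedeon described how a group of $M$ identical classes splits into groups of sizes $m$ and $n$ when a soft clustering is annealed. Their main result gives the existence of the bifurcating branches, asserts that they are degenerate, and decides their direction by a discriminator. We obtain existence and direction, at an $M$-singular equilibrium satisfying a crossing condition, from one application of the Implicit Function Theorem and one linear elimination. No equivariant bifurcation theory or Liapunov-Schmidt reduction is used. The published statements are false in three respects, so what we prove is their corrected form. A branch with $m\neq n$ is transcritical unless a third derivative vanishes. When only some of the classes take part in the split, the crossing condition and the discriminator each need an additional term. Explicit examples show that all three corrections are necessary.**

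***Index Terms*—Annealing, bifurcations, clustering, information distortion, symmetry breaking**

## I. Introduction

One way to read a neural code is to sort the responses into a few classes that retain as much information about the stimulus as possible. The Information Distortion method does this by annealing. It begins with identical classes and raises a parameter $\beta$ until some of them separate. The shape of the resulting bifurcation determines whether a computation can follow the solution through the split.

Parker, Dimitrov and Gedeon [1] analyzed these bifurcations. Their central result consists of Theorems 6.2, 6.3 and 6.5 of [1], which concern the existence, the degeneracy and the direction of the symmetry breaking branches. The argument has four stages:

1) compute the kernel of the Hessian of the Lagrangian;
2) reduce to this kernel by the Liapunov-Schmidt method;
3) apply the Equivariant Branching Lemma to the subgroups with one dimensional fixed point spaces;
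4) differentiate the reduced map three times.

For the longer computations, [1] refers to Parker and Gedeon [2]. The equivariant approach is continued in [3], [4], and the claim that the branches are generically pitchforks is repeated in [5]. We know of no shorter proof and of no earlier correction.

We replace all four stages by one observation. A clustering is stationary exactly when all of its classes have the same gradient. When one class splits in two, the difference of the two gradients can be divided by the size of the split, and the system that results is nonsingular. A single formula for its linearization then gives existence, $\beta'(0)$ and $\beta''(0)$.

Dividing by the amplitude is the device of Crandall and Rabinowitz [6], and it also underlies the Equivariant Branching Lemma. We apply it directly to the gradient of one class. Other features of the answer have precedents as well. Transcritical branching is the known generic behavior for the standard representation of the symmetric group [7], [8]. Two-cluster coordinates like ours, with the same polynomials in $n/m$, appear on a center manifold in [9]. For scalar rate distortion problems, Zou et al. [10] use a cubic test at the first transition, and remove a vanishing factor before applying the Implicit Function Theorem.

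Section II sets up the problem and lists the results. Section III fixes notation and restates the claims of [1]. Section IV contains the theorem and its complete proof. Section V gives the counterexamples, and Section VI draws consequences for optimality.

## II. Analytic Formulation

### A. The annealing problem

A soft clustering of $K$ responses into $N$ classes is a vector $q=(q^1,\dots,q^N)$ with $q^\nu\in\mathbb R^K$. It belongs to the set $\Delta$ defined by $q\ge0$ and $\sum_\nu q^\nu=\mathbf 1$. As in [1, Assumption 5.1], we consider

$$\max_{q\in\Delta}F(q,\beta),\qquad F(q,\beta)=\sum_{\nu=1}^N f(q^\nu,\beta),\tag{1}$$

with $f$ smooth. The main case is $F=G+\beta D$. In the Information Distortion problem, $G=H(T|Y)$ and $D=I(X;T)$.

An *equilibrium* is a critical point of the Lagrangian for the equality constraints:

$$\nabla f(q^\nu,\beta)+\lambda=0\quad(\nu=1,\dots,N),\qquad\sum_\nu q^\nu=\mathbf 1.\tag{2}$$

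Thus the gradients of all classes agree, and their common value determines $\lambda$. We therefore omit $\lambda$ and write equilibria as $(q,\beta)$. We work near an equilibrium with positive entries, so the inequality constraints play no role.

### B. Results in this paper

At an $M$-singular equilibrium (Definition 3.1) whose crossing number $\kappa$ is nonzero, we prove the following.

1) Each splitting of the $M$ classes into two groups gives a locally unique smooth branch, and $\beta'(0)$ is explicit. When $\beta'(0)=0$, so is $\beta''(0)$ (Theorem 4.1).
2) These formulas reduce to the statements of [1] whenever the omitted terms vanish (Corollary 4.2).
3) If $\kappa>0$, subcritical branches are not locally optimal near the bifurcation. If $M\ge3$ and a certain third derivative is nonzero, none of these branches is (Proposition 6.1).

Section V shows that each of the three statements of [1] fails as printed. We do not revisit the results of [1] on saddle-nodes or on the rate distortion curve.

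## III. Mathematical Preliminaries

### A. Singular equilibria

**Definition 3.1** ([1, Definition 5.2]). An equilibrium $(q^*,\beta^*)$ is *$M$-singular*, for $2\le M\le N$, if the classes can be divided into a set $\mathcal U$ of size $M$ and its complement $\mathcal R$ so that:

1) all $q^{*\nu}$ with $\nu\in\mathcal U$ equal one vector $c^*$;
2) the kernel of $B:=d^2f(c^*,\beta^*)$ is spanned by a unit vector $v$;
3) $B_\nu:=d^2f(q^{*\nu},\beta^*)$ is invertible for $\nu\in\mathcal R$;
4) $A:=BP+MI$ is invertible, where $P:=\sum_{\nu\in\mathcal R}B_\nu^{-1}$.

Empty sums are zero. The symbols $\nabla f$ and $d^kf$ denote derivatives in the first argument, evaluated at $(c^*,\beta^*)$ unless another point is shown. We write $B^-$ for the Moore-Penrose inverse of $B$, so that $B^-B=I-vv^T$. Put

$$b:=d^3f[v,v]\in\mathbb R^K,\qquad\tau:=v^Tb,\qquad C:=PA^{-1}.$$

Since $B$ and $P$ are symmetric, $A^T=PB+MI$ and $A^TP=PA$. Hence

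$$C=(A^T)^{-1}P,\qquad BC=I-MA^{-1}.\tag{3}$$

A *splitting* is an ordered partition $\mathcal U=\mathcal U_m\cup\mathcal U_n$ into sets of sizes $m,n\ge1$. Put $\rho:=n/m$. The associated direction $\hat u\in\mathbb R^{NK}$ has sub-vectors $\rho v$ on $\mathcal U_m$, $-v$ on $\mathcal U_n$, and $0$ on $\mathcal R$.

A branch $(q(t),\beta(t))$ is *transcritical* if $\beta'(0)\ne0$, and *degenerate* otherwise. A degenerate branch with $\beta''(0)\neq0$ is a *pitchfork*. The pitchfork is *subcritical* if $\beta''(0)<0$ and *supercritical* if $\beta''(0)>0$.

### B. The published statements

For $F=G+\beta D$, the crossing condition (20) of [1] says that

$$\kappa_0:=\partial_\beta d^2f[v,v]$$

is nonzero. Positive definiteness of $d^2D$ on $\ker d^2F$ means $\kappa_0>0$. The discriminator of [1, Definition 6.4] is

$$\zeta:=3\,b^TB^-\Big(I-\frac{mnM}{m^2-mn+n^2}A^{-1}\Big)b-d^4f[v,v,v,v].$$

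At an $M$-singular equilibrium, [1] makes three claims.

- **Theorem 6.2 of [1].** If $\kappa_0\ne0$, each splitting gives a branch in the direction $\hat u$ with isotropy $S_m\times S_n$.
- **Theorem 6.3 of [1].** All these branches are degenerate.
- **Theorem 6.5 of [1].** If $\kappa_0>0$, they are subcritical pitchforks for $\zeta<0$ and supercritical pitchforks for $\zeta>0$.

## IV. Bifurcations

### A. Crossing condition

Define

$$h_\nu:=\partial_\beta\nabla f(q^{*\nu},\beta^*)-\partial_\beta\nabla f(c^*,\beta^*),\qquad a:=(A^T)^{-1}\sum_{\nu\in\mathcal R}B_\nu^{-1}h_\nu,$$

and the *crossing number*

$$\kappa:=\kappa_0+b^Ta.\tag{4}$$

Let $e\in\mathbb R^{NK}$ have sub-vectors $a$ on $\mathcal U$ and $B_\nu^{-1}(Ba-h_\nu)$ for $\nu\in\mathcal R$. These sub-vectors sum to zero.

Differentiating (2) shows that $e$ is the velocity $dq/d\beta$ of the equilibria on which the classes of $\mathcal U$ remain equal. So $\kappa$ is the speed at which the critical eigenvalue of $B$ crosses zero along those equilibria, which is the quantity a crossing condition has to control. The number $\kappa_0$ leaves out the motion of $c^*$. If $M=N$, then $a=0$, $e=0$ and $C=0$.

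### B. The bifurcating branches

**Theorem 4.1.** *Let $(q^*,\beta^*)$ be an $M$-singular equilibrium of (1) with $\kappa\ne0$. For each splitting there is a smooth branch of equilibria $(q(t),\beta(t))$, equal to $(q^*,\beta^*)$ at $t=0$, with the following properties.*

1) *Its tangent is $q'(0)=\hat u+\beta'(0)e$. For small $t\ne0$, the permutations of $\mathcal U$ that fix $q(t)$ form the group $S_m\times S_n$ of the splitting. Every nearby equilibrium with this isotropy lies on the branch.*

2) *Its slope is given by*
$$\kappa\,\beta'(0)=\frac{m-n}{2m}\,\tau.\tag{5}$$

3) *If $(m-n)\tau=0$, then*
$$\kappa\,\beta''(0)=\frac{m^2-mn+n^2}{3m^2}\,\zeta+\tau\,v^TCb.\tag{6}$$

*Proof.* **Step 1: the divided equations.** Give the classes in $\mathcal U_m$ and $\mathcal U_n$ the respective sub-vectors

$$x=c+\rho tw,\qquad y=c-tw,\qquad\text{where }v^Tw=1.\tag{7}$$

Give each class $\nu\in\mathcal R$ a sub-vector $z^\nu$. The unknown is $Z=(w,c,z,\beta)$, and its base value $Z^*$ has $w=v$, $c=c^*$, $z^\nu=q^{*\nu}$ and $\beta=\beta^*$. Consider the system $\Phi(Z,t)=0$ with components

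$$\begin{aligned}
\Phi_1&=\frac1{1+\rho}\int_{-1}^{\rho}d^2f(c+\sigma tw,\beta)\,w\,d\sigma,\\
\Phi_{2,\nu}&=\frac{\nabla f(x,\beta)+\rho\nabla f(y,\beta)}{1+\rho}-\nabla f(z^\nu,\beta)\qquad(\nu\in\mathcal R),\\
\Phi_3&=Mc+\sum_{\nu\in\mathcal R}z^\nu-\mathbf 1 .
\end{aligned}$$

We have $(1+\rho)t\,\Phi_1=\nabla f(x,\beta)-\nabla f(y,\beta)$ and $mx+ny=Mc$. So $\Phi=0$ implies (2), and the two are equivalent for $t\ne0$.

The map $\Phi$ is smooth and $\Phi(Z^*,0)=0$. There are $(N-M+2)K$ equations and equally many unknowns. Taylor expansion in $t$, with derivatives taken at $(c,\beta)$, gives

$$\begin{aligned}
\Phi_1&=d^2f\,w+\frac{\rho-1}{2}\,t\,d^3f[w,w]+\frac{\rho^2-\rho+1}{6}\,t^2d^4f[w,w,w]+O(t^3),\\
\Phi_{2,\nu}&=\nabla f-\nabla f(z^\nu,\beta)+\frac\rho2\,t^2d^3f[w,w]+O(t^3).
\end{aligned}\tag{8}$$

**Step 2: one elimination.** Let $L=d_Z\Phi(Z^*,0)$. For $r,s\in\mathbb R^K$, consider the linear system $L\dot Z+(r,s,\dots,s,0)=0$, in which $\dot w\perp v$. By (8) it reads

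$$\begin{aligned}
B\dot w+d^3f[v,\dot c]+\dot\beta\,(\partial_\beta d^2f)v+r&=0,\\
B\dot c-B_\nu\dot z^\nu-\dot\beta h_\nu+s&=0\qquad(\nu\in\mathcal R),\\
M\dot c+\textstyle\sum_\nu\dot z^\nu&=0.
\end{aligned}\tag{9}$$

Solve the second line for $\dot z^\nu$ and substitute into the third, using (3). Then multiply the first line by $v^T$. This gives

$$\dot z^\nu=B_\nu^{-1}(B\dot c-\dot\beta h_\nu+s),\qquad\dot c=\dot\beta a-Cs,\qquad\boxed{\kappa\dot\beta=b^TCs-v^Tr.}\tag{10}$$

We use (10) three times.

**Step 3: existence.** Take $r=s=0$. Since $\kappa\ne0$, (10) shows that $\dot\beta$, $\dot c$ and $\dot z$ vanish. Then $B\dot w=0$ and $\dot w\perp v$, so $\dot w=0$. Hence $L$ is invertible, and the Implicit Function Theorem gives a locally unique smooth solution $Z(t)$. For $t\ne0$ we have $x\ne y$, which gives the stated isotropy.

Conversely, take a nearby equilibrium with values $x\ne y$ on the two groups. The mean of $d^2f(\cdot,\beta)$ over the segment from $y$ to $x$ is close to $B$ and annihilates $x-y$. So the unit vector along $x-y$ is close to $\pm v$. The equilibrium therefore has the form (7) with $t=v^T(x-y)/(1+\rho)$ small and $w$ close to $v$. By local uniqueness it lies on the branch.

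**Step 4: the first derivative.** Differentiate $\Phi(Z(t),t)=0$ at $t=0$. By (8), $Z'(0)$ solves (9) with $r=\frac{\rho-1}2b$ and $s=0$. Now (10) gives (5). It also gives $c'(0)=\beta'(0)a$ and $(z^\nu)'(0)=\beta'(0)e^\nu$, so $q'(0)=\hat u+\beta'(0)e$.

**Step 5: the second derivative.** Suppose $(\rho-1)\tau=0$. Then $\beta'(0)$, $c'(0)$ and $z'(0)$ vanish, and the first line of (9) gives $w'(0)=\frac{1-\rho}2B^-b$.

Differentiate $\Phi(Z(t),t)=0$ twice at $t=0$. The term $d_Z^2\Phi[Z',Z']$ is zero, because $Z'(0)$ has only a $w$ component and $\Phi(\cdot,0)$ is affine in $w$. By (8), $Z''(0)$ therefore solves (9) with

$$r=2(\rho-1)\,d^3f[v,w'(0)]+\frac{\rho^2-\rho+1}3\,d^4f[v,v,v],\qquad s=\rho b.$$

So (10) gives

$$\kappa\beta''(0)=\rho\,b^TCb+(\rho-1)^2\,b^TB^-b-\frac{\rho^2-\rho+1}3\,d^4f[v,v,v,v].\tag{11}$$

To put this in terms of $\zeta$, use $b^T=b^TB^-B+\tau v^T$ and (3) to write

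$$b^TCb=b^TB^-(I-MA^{-1})b+\tau\,v^TCb.$$

Substitute this into (11). Since $\rho+(\rho-1)^2=\rho^2-\rho+1=(m^2-mn+n^2)/m^2$ and $\rho\tau=\tau$, the result is (6). $\square$

### C. Comparison with the published statements

In [1] a branch is written as $q^*+t\hat u$. This expression refers to the reduced coordinates of [1, Remark 4.4], since the branch itself is in general curved. Our parameter $t$ is the same. Indeed, by (7), the orthogonal projection of $q(t)-q^*$ onto the vectors that have zero sum, are multiples of $v$ on $\mathcal U$, and vanish on $\mathcal R$ is exactly $t\hat u$.

There are $M!/(m!\,n!)$ splittings of type $(m,n)$, and for $m=1$ they give the $M$ branches with isotropy $S_{M-1}$. These are the counts in [1]. Exchanging the two groups only reparametrizes a branch.

**Corollary 4.2.** *Let $(q^*,\beta^*)$ be $M$-singular.*

1) *Theorem 6.2 of [1] holds with $\kappa$ in place of $\kappa_0$. It holds as printed if $b^Ta=0$, in particular if $M=N$.*
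2) *If $\kappa\ne0$, a branch is degenerate if and only if $m=n$ or $\tau=0$.*
3) *Suppose $\kappa>0$ and the branch is degenerate. If $\tau\,v^TCb=0$, in particular if $\tau=0$ or $M=N$, then $\beta''(0)$ has the sign of $\zeta$, as in Theorem 6.5 of [1].*

*Proof.* Read off (4), (5) and (6). $\square$

## V. Examples

All three examples have the form $F=G+\beta D$, are $M$-singular, and have $\kappa_0>0$. They therefore satisfy the hypotheses of [1].

### A. Transcritical branches for the Information Distortion

Let $K=2$ and $N\ge3$, and take

$$p(X,Y)=\frac14\begin{pmatrix}2&1\\0&1\end{pmatrix},$$

with rows indexed by $X$. Put $\phi(r)=r\ln r$. In nats, $H(T|Y)+\beta I(X;T)$ has the form (1) with

$$f(x,\beta)=-\tfrac12\phi(x_1)-\tfrac12\phi(x_2)+\beta\Big[\tfrac34\phi\big(\tfrac{2x_1+x_2}3\big)+\tfrac14\phi(x_2)-\phi\big(\tfrac{x_1+x_2}2\big)\Big].$$

The uniform clustering is an equilibrium for every $\beta$. At this clustering $\phi''=N$ and $\phi'''=-N^2$. With $v=(1,-1)^T/\sqrt2$ we find

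$$d^2f=-\frac N2I+\frac{\beta N}6vv^T.$$

So the uniform clustering is $N$-singular at $\beta^*=3$, with

$$\kappa=\kappa_0=\frac N6,\qquad\tau=-\frac{3N^2}{2\sqrt2}\Big(\frac1{36}-\frac14\Big)=\frac{N^2}{3\sqrt2}.$$

By (5),

$$\beta'(0)=\frac{N(m-n)}{\sqrt2\,m}.$$

Every branch with $m\ne n$ is transcritical, contrary to Theorem 6.3 of [1].

The failure can be checked without Theorem 4.1. Every equilibrium satisfies $\hat u^T\nabla F=0$, because the sub-vectors of $\hat u$ sum to zero. Differentiate this identity twice along any branch with $q'(0)=\hat u$ and $\beta'(0)=0$. At the singular point $d^2F\,\hat u=0$ and $\hat u^T\partial_\beta\nabla F=0$, so what remains is

$$0=d^3F[\hat u,\hat u,\hat u]=n(\rho^2-1)\tau.$$

Nothing in (1) forces $\tau$ to vanish. Adding $\epsilon\,(v^T(x-c^*))^3$ to $f$ near $c^*$ changes $\tau$ by $6\epsilon$ and preserves the equilibrium and its Hessian.

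### B. The published crossing condition does not give a branch

Let $K=1$, $N=3$, $q^*=(\frac14,\frac14,\frac12)$, $\beta^*=1$ and $\mu=\beta-1$. Choose a smooth $f$, affine in $\beta$, such that for small $\xi$

$$\nabla f(\tfrac14+\xi,\beta)=\mu\xi+\xi^2,\qquad\nabla f(\tfrac12+\xi,\beta)=\mu-\xi-\xi^2.$$

Then $B=0$, $B_3=-1$ and $A=2$, so the equilibrium is $2$-singular, and $\kappa_0=1$.

Suppose $q^*+(\xi_1,\xi_2,\xi_3)$ is a nearby equilibrium with $\xi_1\ne\xi_2$. Equality of the first two gradients, together with the constraint, gives $\mu=-(\xi_1+\xi_2)=\xi_3$. The first gradient is then $-\xi_1\xi_2$, and the third is $-(\xi_1+\xi_2)^2$. Equating them gives

$$\xi_1^2+\xi_1\xi_2+\xi_2^2=0,$$

which is impossible for $\xi_1\neq\xi_2$. No symmetry breaking occurs, contrary to Theorem 6.2 of [1]. Here $b=2$ and $a=-\frac12$, so $\kappa=0$.

### C. The published discriminator can have the wrong sign

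Keep $K$, $N$, $q^*$ and $\beta^*$ from the last example, and take

$$\nabla f(\tfrac14+\xi,\beta)=\mu\xi+\xi^2-\tfrac12\xi^3,\qquad\nabla f(\tfrac12+\xi,\beta)=-\xi.$$

Now $m=n=1$, $\kappa=\kappa_0=1$, $B^-=0$, $b=\tau=2$, $C=-\frac12$ and $\zeta=3$. Theorem 6.5 of [1] predicts a supercritical pitchfork. By (6), however, $\beta''(0)=1-2=-1$, so the pitchfork is subcritical.

## VI. Consequences of the Bifurcations

The direction of a branch matters because it bears on whether annealing can follow the branch. The first case below is an exchange of stability in the sense of [11]. The second is the constrained counterpart of the instability caused by quadratic equivariants [8], [12].

**Proposition 6.1.** *Under the hypotheses of Theorem 4.1, let $t\ne0$ be sufficiently small. Then $q(t)$ is not a local maximizer of $F(\cdot,\beta(t))$ on $\Delta$ in either of the following cases:*

1) *$\kappa\,t\,\beta'(t)<0$, which for $\kappa>0$ includes subcritical branches;*
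2) *$M\ge3$ and $\tau\ne0$.*

*Proof.* Let $V=\{\xi:\sum_\nu\xi^\nu=0\}$ and $H=d^2F(q(t),\beta(t))$. It suffices to find $\xi\in V$ with $\xi^TH\xi>0$.

1) Along the branch $\nabla F\perp V$, and hence $Hq'+\beta'\partial_\beta\nabla F\perp V$. Put $\xi=q'(t)-\beta'(t)e\in V$ and $\psi(t)=He+\partial_\beta\nabla F$. Then

$$\xi^TH\xi=-\beta'(t)\,\xi^T\psi(t).$$

By the definition of $e$, all sub-vectors of $\psi(0)$ are equal, so $\psi(0)\perp V$. Since $\xi=\hat u+O(t)$, it follows that $\xi^T\psi(t)=\hat u^T\psi(t)+O(t^2)$.

Next, $\hat u^T\psi(t)=n\,(k(x,\beta)-k(y,\beta))$, where $k=v^T(d^2f\,a+\partial_\beta\nabla f)$ is regarded as a function of the sub-vector and of $\beta$. At $(c^*,\beta^*)$ the derivative of $k$ in the direction $v$ is $\kappa$. Since $x-y=(1+\rho)tw$, we obtain

$$\xi^TH\xi=-t\beta'(t)\,\big(n(1+\rho)\kappa+O(t)\big)>0.$$

2) By exchanging the groups we may assume $m\le n$, so that $n\ge2$. For $\nu\in\mathcal U$, the function $v^Td^2f(q^\nu(t),\beta(t))v$ vanishes at $t=0$ and has derivative $b^T\hat u^\nu+\kappa\beta'(0)$ there. By (5), this derivative is $\frac{1+\rho}2\tau$ on $\mathcal U_m$ and $-\frac{1+\rho}2\tau$ on $\mathcal U_n$. So for small $t\ne0$ the function is positive on one of the two groups.

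If that group has at least two classes, let $\xi$ equal $v$ on one of them, $-v$ on another, and $0$ elsewhere. Then $\xi^TH\xi>0$. Otherwise $m=1<n$ and $\tau t>0$. In that case (5) gives $\kappa\,t\,\beta'(t)<0$, and case 1 applies. $\square$

## VII. Conclusions

At an $M$-singular equilibrium with $\kappa\ne0$, the existence and direction of the $S_m\times S_n$ branches follow from the divided system $\Phi=0$ and the single identity (10). The only outside result used in that proof is the Implicit Function Theorem.

The theorem of [1] cannot be proved exactly as printed. Its crossing number must be replaced by (4), its degeneracy claim by (5), and its discriminator by (6). For $M=N$ the only change is that unequal splits are transcritical when $\tau\ne0$. One half of a transcritical branch turns back toward smaller $\beta$, so the backward branches computed in [1] do not conflict with this description. We have not recomputed those examples.
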